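\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amsfonts,amsthm,mathtools,booktabs,cite}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cn}[1]{\|#1\|_{\mathrm c}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Exact Sobolev Regularity of the MGDA Direction and the Cost of Following It}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The multi-gradient descent algorithm (MGDA) combines the gradients of several objectives into one conflict-avoidant (CA) direction. This direction is Lipschitz continuous under a nondegeneracy condition, and otherwise only \(1/2\)-H\"older continuous. Both statements compare two gradient matrices, whereas training produces a whole path of them. We ask how often the H\"older worst case can recur along a smooth path. We prove that the CA direction is absolutely continuous with a square-integrable derivative along every such path. The bound requires no nondegeneracy and is independent of the dimension and of the number of objectives. Conversely, every \(H^1\) curve of unit vectors with small energy is a uniform limit of normalized CA directions along straight segments of gradient matrices. Thus \(H^1\) is the exact regularity, and the exponent \(1/2\) is that of the Sobolev embedding. For objectives with \(\nu\)-H\"older Hessians, we then show that \(\Theta(\delta^{-2/(1+\nu)})\) steps are necessary and sufficient in the worst case to stay within \(\delta\) of the CA direction at every point of the trajectory. For Lipschitz Hessians this is \(\Theta(\delta^{-1})\), while constant step sizes require \(\Omega(\delta^{-2})\). Finally, in stochastic MGDA, reusing a weight for \(k\) steps of size \(\alpha\) adds \(\mathcal O(k^2\alpha^2)\) to the average squared CA error, compared with \(\mathcal O(k\alpha)\) from H\"older continuity.
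\end{abstract}

\section{Introduction}
Multi-objective learning (MOL) trains one model against several losses, as in multi-task learning. Given \(M\ge2\) empirical objectives, it considers
\[
\min_{x\in\R^p}F(x)\coloneqq\bigl(f_1(x),\dots,f_M(x)\bigr)^\top .
\]
A step that helps one objective can hurt another. MGDA~\cite{mukai,fliege,desideri} avoids this by moving along the conflict-avoidant (CA) direction \(d_Q\), the negative of the shortest convex combination of the columns of the gradient matrix \(Q\).

The sensitivity of \(d_Q\) determines how long a computed direction stays accurate. On bounded sets,
\begin{equation}
\|d_Q-d_{Q'}\|\le C\|Q-Q'\|^{1/2}.
\label{eq:holder}
\end{equation}
Huang and Chen~\cite{more} show that the exponent is sharp in \(Q\), and that it improves to one when the gradients are uniformly affinely independent. Their method MoRe tests this nondegeneracy condition at each iteration. However, the condition fails everywhere if two tasks coincide or if \(M>p+1\).

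The examples that attain~\eqref{eq:holder} use one pair of matrices at a time. If the same loss occurred on all \(n\) pieces of a finely divided curve, the direction would travel a distance of order \(\sqrt n\). This leads to our question: \emph{how rough can the CA direction be along a smooth path of possibly degenerate gradient matrices?}

\subsection{Related work}
\noindent\textbf{Continuity of the CA direction.}
Svaiter~\cite{svaiter} proved sharp \(1/2\)-H\"older continuity in \(x\), and Chen et al.~\cite{threeway} proved~\eqref{eq:holder}. The Lipschitz bound of~\cite{more} deteriorates near degeneracy. The scalar \(\|d_Q\|\) is always Lipschitz, which Chen~\cite{chen26} uses to improve stationarity rates. These results do not bound the variation of the vector \(d_Q\) through degenerate regions.\\
\textbf{Parametric optimization.}
Square-root stability of minimizers is classical~\cite{bonnans}. Ross and Witt Nystr\"om~\cite{ross} prove that the argmin is differentiable almost everywhere under a joint convexity condition; this property alone implies neither absolute continuity nor finite variation. Closest to our step count, Giesen et al.~\cite{giesen} show that \(\Theta(\varepsilon^{-1/2})\) solutions are needed in the worst case to \(\varepsilon\)-approximate a problem that is concave in one prescribed parameter. We adapt their use of concavity to a path that is generated by the solutions themselves and turns at every update. Deriving \(H^1\) bounds from strong convexity is a familiar idea in the calculus of variations~\cite{santambrogio}. Our question has an analogue for roots of polynomials~\cite{parusinski}.\\
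\textbf{Cheaper CA updates.}
The methods in~\cite{threeway,xiao,zhang} approximate the MGDA weight by gradient steps and control the error at the iterates or on average. MoRe skips the solve near degeneracy and has a CA guarantee for \(M=2\). Xu et al.~\cite{psmgd} recompute the weight periodically, motivated by the observation that it changes slowly, and prove convergence rates. Our analysis of reuse also covers weights that oscillate arbitrarily fast.

\subsection{Our contributions}
\noindent\textbf{Exact regularity along paths.}
Theorem~\ref{thm:sobolev} gives a dimension-free \(H^1\) bound for the CA direction without nondegeneracy. Theorem~\ref{thm:converse} gives a converse for every curve of small energy.\\
\textbf{The cost of following the CA direction.}
Theorem~\ref{thm:upper} shows that an adaptive rule keeps the CA error below \(\delta\) along the entire trajectory, for any \(M\). Theorem~\ref{thm:lower} shows that its number of steps is optimal in \(\delta\); see Table~\ref{tab:comparison}.\\
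\textbf{Weight reuse in stochastic MGDA.}
Theorem~\ref{thm:stoch} bounds the average squared error caused by skipped solves quadratically in the reuse period.

\begin{table}[t]
\caption{Regularity of the CA direction and the resulting number of steps in a \(\delta\)-CA path, for a fixed stationarity target. The first two counts are those implied by the cited bounds.}
\label{tab:comparison}
\centering\footnotesize
\setlength{\tabcolsep}{3pt}
\begin{tabular}{llll}
\toprule
Result & Hypothesis & Regularity & Steps\\
\midrule
\cite{svaiter,threeway} & Lipschitz gradients & \(C^{0,1/2}\) & \(\mathcal O(\delta^{-2})\)\\
\cite[Lem.~1]{more} & also \(\mu\)-nondegenerate & Lipschitz & \(\mathcal O((\mu\delta)^{-1})\)\\
\midrule
Thms~\ref{thm:sobolev}--\ref{thm:lower} & Lipschitz Hessians & \(H^1\) & \(\Theta(\delta^{-1})\)\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Setup}
Let \(\Delta^M\) be the probability simplex, and let \(\nabla F(x)\in\R^{p\times M}\) have columns \(\nabla f_m(x)\). We write \(\|\cdot\|\) for the Euclidean and spectral norms, and \(\cn{A}\coloneqq\max_{\lambda\in\Delta^M}\|A\lambda\|\le\|A\|\) for the largest column norm. A curve \(\gamma\) belongs to \(H^1\) if it is absolutely continuous and its \emph{energy} \(\int\|\dot\gamma\|^2\) is finite. By Cauchy--Schwarz, such a curve on a bounded interval is \(1/2\)-H\"older and has finite length.

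\subsection{The MGDA direction}
An \emph{MGDA solve} computes
\[
\lambda_Q^*\in\mathop{\arg\min}_{\lambda\in\Delta^M}\|Q\lambda\|^2,
\qquad d_Q=-Q\lambda_Q^*.
\]
The vector \(d_Q\) is unique. Optimality is equivalent to
\begin{equation}
\ip{Q\lambda_Q^*}{Q\lambda-Q\lambda_Q^*}\ge0
\quad\text{for all }\lambda\in\Delta^M.
\label{eq:proj}
\end{equation}
For \(Q=\nabla F(x)\) we write \(\lambda^*(x)\) and \(d(x)\). The Pareto-stationarity measure is \(R(x)\coloneqq\|d(x)\|^2\).

Exact MGDA has no CA error at its iterates, but its direction becomes outdated between them. The following notion controls that error.

\begin{definition}[\(\delta\)-CA path]
A sequence \(x_{i+1}=x_i+\alpha_iv_i\), \(0\le i<N\), with \(\alpha_i>0\), is a \(\delta\)-CA path with \(N\) steps if \(\|v_i-d(x)\|\le\delta\) for every \(i\) and every \(x\in[x_i,x_{i+1}]\).
\end{definition}
Equivalently, the polygon solves \(\dot x=d(x)\) with residual at most \(\delta\) at all times.

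\subsection{Stochastic MGDA with weight reuse}
Let \(Q_t\) be the mini-batch gradient matrix at \(x_t\). With period \(k\ge1\), the update for \(ik\le t<(i+1)k\) is
\begin{equation}
d_t=-Q_t\lambda^*_{Q_{ik}},\qquad x_{t+1}=x_t+\alpha d_t .
\label{eq:periodic}
\end{equation}
This is the method of~\cite{psmgd} without momentum on the weights, and \(k=1\) gives the stochastic multi-gradient method~\cite{smg}. We bound \(\E\|d_t-d(x_t)\|^2\), which dominates the CA distance \(\|\E[d_t-d(x_t)]\|^2\) used in~\cite{more}.

\section{MGDA along Smooth Paths}
We first treat arbitrary paths of matrices. We then describe an adaptive method and analyze paths generated by optimization.

\subsection{Sobolev regularity of the CA direction}
\begin{lemma}[Path inequality]\label{lem:path}
Let \(Q_0,\dots,Q_n\in\R^{p\times M}\) and \(h_0,\dots,h_{n-1}>0\). Put \(V_i=(Q_{i+1}-Q_i)/h_i\) for \(0\le i<n\), and \(V_{-1}=V_n=0\). Define \(X,Y,W\ge0\) by
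\begin{gather*}
X^2=\sum_{i=0}^{n-1}\frac{\|d_{Q_{i+1}}-d_{Q_i}\|^2}{h_i},\qquad
Y^2=\sum_{i=0}^{n-1}h_i\cn{V_i}^2,\\
W=\sum_{i=0}^{n}\|d_{Q_i}\|\,\cn{V_i-V_{i-1}}.
\end{gather*}
Then \(X^2\le2XY+W\). In particular, \(X\le2Y+\sqrt W\).
\end{lemma}
For \(n=1\), the term \(\sqrt W\) produces the square root in~\eqref{eq:holder}. For longer sequences, first differences enter \(W\) only at the two ends. A smooth path therefore incurs the square-root loss once, however finely it is divided.

\begin{theorem}[\(H^1\) regularity]\label{thm:sobolev}
Let \(Q:[0,a]\to\R^{p\times M}\) have an absolutely continuous derivative. Put \(\gamma(t)=d_{Q(t)}\) and \(r(t)=\|\gamma(t)\|\). Then \(\gamma\in H^1\), and
\[
\Bigl(\int_0^a\|\dot\gamma\|^2\Bigr)^{1/2}
\le2\Bigl(\int_0^a\cn{\dot Q}^2\Bigr)^{1/2}+\sqrt{W_Q},
\]
where \(W_Q=r(0)\cn{\dot Q(0)}+r(a)\cn{\dot Q(a)}+\int_0^ar\cn{\ddot Q}\).
\end{theorem}

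\begin{theorem}[Converse]\label{thm:converse}
Let \(\omega:[0,1]\to\R^p\) be any \(H^1\) curve of unit vectors with energy \(\mathcal E\le1/32\). There is a Lipschitz function \(r:[0,1]\to[1/2,1]\) with the following property. For any \(s_1,\dots,s_M\in[0,1]\), there is an affine path \(Q:[0,1]\to\R^{p\times M}\) with \(\cn{Q(t)}\le1\) and \(\cn{\dot Q}\le8\mathcal E\) such that
\[
d_{Q(s_m)}=r(s_m)\,\omega(s_m),\qquad m=1,\dots,M.
\]
As the points \(s_m\) fill \([0,1]\), the curves \(d_{Q(\cdot)}\) converge uniformly to \(r\omega\).
\end{theorem}

The two theorems characterize the possible curves up to a constant. Fix \(v\le1/4\), and consider affine paths on \([0,1]\) with \(\cn Q\le1\) and \(\cn{\dot Q}\le v\). Call \(\omega\) \emph{attainable} if \(\omega=\gamma/\|\gamma\|\) for a uniform limit \(\gamma\) of their CA directions with \(\|\gamma\|\ge1/2\). Theorem~\ref{thm:sobolev} bounds the energy of \(\gamma\) by \((2v+\sqrt{2v})^2\le12v\). Hence
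\[
\int\|\dot\omega\|^2\le\frac v8
\ \Rightarrow\ \omega\text{ attainable}
\ \Rightarrow\ \int\|\dot\omega\|^2\le48v .
\]
No regularity beyond \(H^1\) can thus hold uniformly in \(M\). This remains true for quadratic objectives, since \(f_m(t,y)=\ip{q_m(t)}{y}\) realizes any affine path with columns \(q_m(t)\) along the line \(y=0\).

\subsection{Path-certified MGDA}
Theorem~\ref{thm:sobolev} suggests that short steps are needed only occasionally. To detect when, we use the \emph{excess} of a weight,
\[
e(x,\lambda)\coloneqq\phi_\lambda(x)-R(x),\qquad
\phi_\lambda(x)\coloneqq\|\nabla F(x)\lambda\|^2 .
\]
One MGDA solve at \(x\) evaluates it. Algorithm~\ref{alg} tries a step of length \(\ell\) and checks the excess of the current weight at the far end. If the excess is too large, it shortens the step by bisection. It never tests for degeneracy.

\begin{algorithm}[t]
\caption{Path-certified MGDA}\label{alg}
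\begin{algorithmic}[1]
\State \textbf{input} \(x_0\), tolerances \(0<\delta\le\epsilon\), trial length \(\ell\).
\State Set \(\theta=\delta^2/4\).
\For{\(i=0,1,\dots\)}
\State Obtain \(\lambda_i=\lambda^*(x_i)\) and \(d(x_i)\).
\State \textbf{if} \(\|d(x_i)\|\le\epsilon\) \textbf{then return} \(x_i\).
\State Put \(u_i=d(x_i)/\|d(x_i)\|\), \(e_i(s)=e(x_i+su_i,\lambda_i)\).
\If{\(e_i(\ell)\le\theta\)}
\State Set \(\ell_i=\ell\).
\Else
\State Bisect \([0,\ell]\) to find \(\ell_i\) with \(e_i(\ell_i)\in[\theta/2,\theta]\).
\EndIf
\State Set \(x_{i+1}=x_i+\ell_iu_i\).
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical analysis}
All proofs are in Appendix~\ref{app:proof}.

\begin{assumption}[Bounded derivatives]\label{ass:basic}
Each \(f_m\) is \(C^2\) and bounded below, with \(\|\nabla f_m\|\le B\) and \(\|\nabla^2f_m\|\le L\) on \(\R^p\), where \(B,L>0\).
\end{assumption}
\begin{assumption}[H\"older Hessians]\label{ass:hess}
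For some \(\nu\in[0,1]\) and \(\Gamma\ge0\), and all \(m,x,y\),
\(\|\nabla^2f_m(x)-\nabla^2f_m(y)\|\le\Gamma\|x-y\|^\nu\).
\end{assumption}
For \(\nu=0\), Assumption~\ref{ass:hess} is automatic with \(\Gamma=2L\). Define
\begin{gather*}
\Delta_0\coloneqq\min_m\bigl(f_m(x_0)-\inf f_m\bigr),\qquad K\coloneqq L^2+B\Gamma,\\
\psi(s)\coloneqq L^2s^2+\frac{2B\Gamma}{1+\nu}s^{1+\nu}.
\end{gather*}
When \(\nu=1\), we have \(\psi(s)=Ks^2\).

\begin{corollary}[Regularity in the model]\label{cor}
Let Assumptions~\ref{ass:basic} and~\ref{ass:hess} hold with \(\nu=1\).
\begin{enumerate}
\item[(i)] Along every unit-speed segment of length \(a\), the energy of \(d\) is at most \(8Ka+4LB\). In particular, \(d\in H^1_{\mathrm{loc}}(\R^p)\).
\item[(ii)] If \(x_{t+1}=x_t+\alpha d(x_t)\) with \(0<\alpha\le1/L\), then
\[
\sum_{t=0}^\infty\|d(x_{t+1})-d(x_t)\|^2\le32\,\alpha K\Delta_0 .
\]
\end{enumerate}
\end{corollary}
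Part~(ii) is the bound that would follow if \(d\) were \(4\sqrt K\)-Lipschitz. Summing the H\"older estimate, even in its local form~\eqref{eq:localholder}, gives only \(\mathcal O(L\Delta_0)\), which does not vanish with \(\alpha\).

\begin{theorem}[Steps for a \(\delta\)-CA path]\label{thm:upper}
Let Assumptions~\ref{ass:basic} and~\ref{ass:hess} hold, and choose \(\ell\) with \(\psi(\ell)=\delta^2/32\). Algorithm~\ref{alg} generates a \(\delta\)-CA path with \(v_i=d(x_i)\), along which every objective decreases. It reaches \(R(x_N)\le\epsilon^2\) after
\[
N\le\frac{23\Delta_0}{\epsilon\ell}+\frac B\delta
\]
steps. After the solve at \(x_0\), each step uses at most \(2+\log_2(7B/\delta)\) solves. Thus \(N=\mathcal O(\epsilon^{-1}\delta^{-2/(1+\nu)})\) as \(\delta\to0\), and for \(\nu=1\),
\[
N\le\frac1\delta\Bigl(\frac{131\sqrt K\Delta_0}{\epsilon}+B\Bigr).
\]
\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:lower}
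There are absolute constants \(c,C>0\) such that the following holds for \(0<\delta\le1/30\). Consider pairs of \(C^\infty\) objectives on \(\R^2\) with \(B,L,\Gamma,\Delta_0\le C\), and \(\delta\)-CA paths from \(x_0=0\) to a point with \(R\le1/4\).
\begin{enumerate}
\item[(i)] For each \(\nu\in[0,1]\), there is a pair for which every such path has at least \(c\,\delta^{-2/(1+\nu)}\) steps.
\item[(ii)] For \(\nu=1\), there is a pair for which every such path with constant \(\alpha_i\) has at least \(c\,\delta^{-2}\) steps.
\end{enumerate}
\end{theorem}
These bounds apply even to methods that know \(F\) completely. For \(\nu<1\), the examples in~(i) have CA directions whose variation on a unit segment is unbounded as \(\delta\to0\). Thus Corollary~\ref{cor}(i) has no analogue for H\"older Hessians. For \(\nu=1\), the variation of their \emph{weights} is still unbounded, so the regularity of the direction does not come from regularity of the weights.

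\begin{assumption}[Mini-batch gradients]\label{ass:noise}
For every \(t\), \(\cn{Q_t}\le B\) almost surely, and each column of \(Q_t-\nabla F(x_t)\) has second moment at most \(\sigma^2/b\), where \(b\) is the batch size.
\end{assumption}

\begin{theorem}[CA error under weight reuse]\label{thm:stoch}
Let Assumptions~\ref{ass:basic}--\ref{ass:noise} hold with \(\nu=1\). Run~\eqref{eq:periodic} for \(T=Nk\) iterations with \(k\alpha\le1/(2\sqrt K)\), and put \(\bar R=\frac1N\sum_{i<N}\E R(x_{ik})\le B^2\). For an absolute constant \(C\),
\begin{multline*}
\frac1T\sum_{t=0}^{T-1}\E\|d_t-d(x_t)\|^2\\
\le CB\sigma\sqrt{\frac Mb}+C(k\alpha)^2\Bigl(K\bar R+\frac{LB^2}{\alpha T}\Bigr).
\end{multline*}
\end{theorem}
The first term is the sampling error that~\eqref{eq:holder} gives when a solve is performed at every iteration. Applied to the drift between solves, the H\"older argument adds a term linear in \(k\alpha\). For \(\alpha T\ge1\), Theorem~\ref{thm:stoch} therefore retains the error level \(\mathcal O(b^{-1/2})\) with \(k\alpha\) of order \(b^{-1/4}\), where that argument requires order \(b^{-1/2}\).

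\section{Conclusion}
Along smooth paths, the MGDA direction has exactly \(H^1\) regularity, uniformly in the number of objectives and regardless of degeneracy. With Lipschitz Hessians, it can be followed to accuracy \(\delta\) in \(\Theta(\delta^{-1})\) adaptive steps, and outdated weights cause only a second-order average squared error. The step count is optimal in \(\delta\), and the number of solves exceeds it by at most a logarithmic factor. We do not claim optimality in \(\epsilon\). The guarantee at every point uses full-batch gradients, while the stochastic guarantee is an average over iterations. We have not evaluated the methods experimentally.

\onecolumn
\appendices

\section{Notation}
\begin{center}
\begin{tabular}{l|l}
\toprule
Symbol & Meaning\\
\midrule
\(\cn{A}\) & Largest Euclidean norm of a column of \(A\)\\
\(d_Q\), \(d(x)\), \(R(x)\) & CA direction of \(Q\), CA direction of \(\nabla F(x)\), and \(\|d(x)\|^2\)\\
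\(\phi_\lambda(x)\), \(e(x,\lambda)\) & \(\|\nabla F(x)\lambda\|^2\) and its excess over \(R(x)\)\\
\(B\), \(L\), \(\Gamma\) & Bounds on gradients, Hessians, and the \(\nu\)-H\"older constant of the Hessians\\
\(K\), \(\psi(s)\) & \(L^2+B\Gamma\) and \(L^2s^2+2B\Gamma s^{1+\nu}/(1+\nu)\)\\
\(\delta\), \(\epsilon\) & Tolerances for the CA error and for \(\|d(x)\|\)\\
\bottomrule
\end{tabular}
\end{center}
We repeatedly use that \(z^2\le a_1z+a_2\), with \(a_1,a_2\ge0\), implies \(z\le a_1+\sqrt{a_2}\).

\section{Proof}\label{app:proof}

\subsection{Proof of Lemma~\ref{lem:path}}
\begin{proof}
Let \(\lambda_i=\lambda^*_{Q_i}\) and \(g_i=Q_i\lambda_i=-d_{Q_i}\). Then \(Q_{i+1}\lambda_i=g_i+h_iV_i\lambda_i\) and \(Q_i\lambda_{i+1}=g_{i+1}-h_iV_i\lambda_{i+1}\). Applying~\eqref{eq:proj} to \(Q_{i+1}\) and to \(Q_i\) gives
\[
\ip{g_{i+1}}{g_{i+1}-g_i}\le h_i\ip{g_{i+1}}{V_i\lambda_i},\qquad
\ip{g_i}{g_i-g_{i+1}}\le-h_i\ip{g_i}{V_i\lambda_{i+1}}.
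\]
We add these inequalities and rearrange so that the last two terms pair each direction with its own weight:
\begin{align}
\frac{\|g_{i+1}-g_i\|^2}{h_i}
&\le\ip{g_{i+1}}{V_i\lambda_i}-\ip{g_i}{V_i\lambda_{i+1}}\label{eq:twopoint}\\
&=\ip{g_{i+1}-g_i}{V_i(\lambda_i+\lambda_{i+1})}
+\ip{g_i}{V_i\lambda_i}-\ip{g_{i+1}}{V_i\lambda_{i+1}}.\notag
\end{align}
Sum over \(0\le i<n\). By Cauchy--Schwarz, the first terms contribute at most \(2XY\). Since \(V_{-1}=V_n=0\), the remaining terms sum to
\[
\sum_{i=0}^n\ip{g_i}{(V_i-V_{i-1})\lambda_i}\le W.\qedhere
\]
\end{proof}
Inequality~\eqref{eq:twopoint} also gives the local form of~\eqref{eq:holder}:
\begin{equation}
\|d_Q-d_{Q'}\|^2\le(\|d_Q\|+\|d_{Q'}\|)\,\cn{Q-Q'}.
\label{eq:localholder}
\end{equation}

\subsection{Proof of Theorem~\ref{thm:sobolev}}
\begin{proof}
Apply Lemma~\ref{lem:path} with \(t_i=ia/n\), \(h_i=a/n\), and \(Q_i=Q(t_i)\). Let \(\chi_0,\dots,\chi_n\) be the piecewise linear hat functions of this partition. The interpolant \(\gamma_n=\sum_i\gamma(t_i)\chi_i\) has energy \(X^2\). It converges uniformly to \(\gamma\), which is continuous by~\eqref{eq:localholder}.

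Since \(V_i\) is the average of \(\dot Q\) over \([t_i,t_{i+1}]\), Jensen's inequality gives \(Y^2\le\int_0^a\cn{\dot Q}^2\). Integration by parts gives
\[
V_i-V_{i-1}=\int_0^a\chi_i\ddot Q+\mathbf 1_{\{i=0\}}\dot Q(0)-\mathbf 1_{\{i=n\}}\dot Q(a).
\]
Consequently,
\[
W\le r(0)\cn{\dot Q(0)}+r(a)\cn{\dot Q(a)}+\int_0^a\Bigl(\sum_ir(t_i)\chi_i\Bigr)\cn{\ddot Q},
\]
and the right-hand side tends to \(W_Q\). Thus \((\gamma_n)\) is bounded in \(H^1\), and a subsequence converges weakly in \(H^1\), necessarily to \(\gamma\). Weak lower semicontinuity of the energy proves the bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}}
\begin{proof}
We make \(r\) concave enough to compensate for the rotation of \(\omega\). Define
\[
w(u)=\sup_{I\ni u}\frac1{|I|}\int_I\|\dot\omega\|,
\]
where \(I\) ranges over closed subintervals of \([0,1]\) of positive length. This is at most the larger of the two one-sided maximal functions of \(\|\dot\omega\|\). By the Hardy--Littlewood inequality~\cite{hardy}, the square of each has integral at most \(4\mathcal E\). Hence \(J\coloneqq\int_0^1w^2\le8\mathcal E\le1/4\). Set
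\[
r(t)=1-J-\int_0^t(t-u)w(u)^2\,du,\qquad
T_s(t)=r(s)+\dot r(s)(t-s).
\]
The function \(r\) is concave and \(C^1\), with \(-J\le\dot r\le0\). Therefore, for all \(s,t\in[0,1]\),
\[
\tfrac12\le1-2J\le r(t)\le T_s(t)\le1.
\]
Let \(s\ne t\), and let \(I\) be the interval between them. Every \(u\in I\) satisfies \(w(u)\ge\|\omega(t)-\omega(s)\|/|t-s|\). Taylor's formula then gives
\[
T_s(t)-r(t)=\int_I|t-u|\,w(u)^2\,du\ge\tfrac12\|\omega(t)-\omega(s)\|^2 .
\]
Since \(\omega\) has unit norm and \(T_s(t)\le1\), it follows that
\begin{equation}
T_s(t)\ip{\omega(s)}{\omega(t)}
=T_s(t)\Bigl(1-\tfrac12\|\omega(t)-\omega(s)\|^2\Bigr)\ge r(t).
\label{eq:support}
\end{equation}
This also holds for \(s=t\).

Let \(Q(t)\) have columns \(-T_{s_m}(t)\,\omega(s_m)\). This path is affine, with \(\cn{Q(t)}\le1\) and \(\cn{\dot Q}\le J\). By~\eqref{eq:support}, every convex combination of its columns has norm at least \(r(t)\). At \(t=s_m\), the \(m\)-th column is \(-r(s_m)\omega(s_m)\) and attains this value. Hence \(d_{Q(s_m)}=r(s_m)\omega(s_m)\).

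Finally, the curves \(d_{Q(\cdot)}\) are equicontinuous by~\eqref{eq:localholder}, and they agree with the continuous curve \(r\omega\) at the points \(s_m\). This proves uniform convergence.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}
\begin{proof}
\textbf{Part (i).}
Along a unit-speed segment, \(Q=\nabla F\) satisfies \(\cn{\dot Q}\le L\), \(\cn{\ddot Q}\le\Gamma\) almost everywhere, and \(r\le B\). Theorem~\ref{thm:sobolev} bounds the energy by
\[
\bigl(2L\sqrt a+\sqrt{2LB+B\Gamma a}\bigr)^2\le8Ka+4LB.
\]
Applying this to all segments parallel to the axes, and using Fubini's theorem, shows that \(d\) has locally square-integrable weak derivatives.\\
\textbf{Part (ii).}
Write \(d_t=d(x_t)\), \(r_t=\|d_t\|\), and \(D=\sqrt{2\Delta_0}\). Smoothness and~\eqref{eq:proj} give \(f_m(x_{t+1})\le f_m(x_t)-\alpha r_t^2/2\) for every \(m\). Hence \(\alpha\sum_tr_t^2\le D^2\) and \(r_t\to0\). The same inequality for one step of size \(1/L\) gives \(r_0^2\le LD^2\).

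Apply Lemma~\ref{lem:path} to \(Q_t=\nabla F(x_t)\), \(0\le t\le n\), with \(h_t=\alpha\). We have \(\cn{V_t}\le Lr_t\), so \(Y\le LD\). For \(0\le t<n\), the \(m\)-th column of \(V_t\) is within \(\Gamma\alpha r_t^2/2\) of both \(\nabla^2f_m(x_t)d_t\) and \(\nabla^2f_m(x_{t+1})d_t\). Therefore,
\[
\cn{V_t-V_{t-1}}\le L\|d_t-d_{t-1}\|+\tfrac12\Gamma\alpha(r_t^2+r_{t-1}^2),\qquad 0<t<n.
\]
Including the two boundary terms and using Cauchy--Schwarz,
\[
W\le Lr_0^2+Lr_nr_{n-1}+LDX+B\Gamma D^2\le KD^2+LDX+Lr_nr_{n-1}.
\]
Lemma~\ref{lem:path} now gives \(X^2\le3LDX+KD^2+Lr_nr_{n-1}\). Thus \(\limsup_{n\to\infty}X\le4\sqrt KD\). Since \(\alpha X^2=\sum_{t<n}\|d_{t+1}-d_t\|^2\), the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
We first collect the properties of the excess. Part~(c) explains why checking the endpoint certifies a whole segment.

\begin{lemma}[Properties of the excess]\label{lem:excess}
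Under Assumptions~\ref{ass:basic} and~\ref{ass:hess}, for all \(x,y\in\R^p\) and \(\lambda,\lambda'\in\Delta^M\):
\begin{enumerate}
\item[(a)] \(\|\nabla F(x)\lambda+d(x)\|^2\le e(x,\lambda)\) and \(\|\nabla\phi_\lambda(x)\|\le2L\|\nabla F(x)\lambda\|\);
\item[(b)] \(|e(x,\lambda)-e(y,\lambda)|\le2L\|x-y\|\bigl(\|\nabla F(x)\lambda\|+\|\nabla F(y)\lambda\|\bigr)\);
\item[(c)] \(e(z,\lambda)\le\max\{e(x,\lambda),e(y,\lambda)\}+2\psi(\|x-y\|)\) for all \(z\in[x,y]\);
\item[(d)] \(e(y,\lambda)\le e(x,\lambda)+e(y,\lambda')+\ip{\nabla\phi_\lambda(x)-\nabla\phi_{\lambda'}(y)}{y-x}+2\psi(\|x-y\|)\).
\end{enumerate}
\end{lemma}
\begin{proof}
The first claim in (a) follows by expanding the square and using~\eqref{eq:proj}. The second follows from \(\nabla\phi_\lambda=2\nabla^2(\lambda^\top F)\,\nabla F\lambda\). This formula also gives \(\|\nabla\phi_\lambda(x)-\nabla\phi_\lambda(y)\|\le2L^2\|x-y\|+2B\Gamma\|x-y\|^\nu\), and hence
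\begin{equation}
\bigl|\phi_\lambda(y)-\phi_\lambda(x)-\ip{\nabla\phi_\lambda(x)}{y-x}\bigr|\le\psi(\|x-y\|).
\label{eq:taylor}
\end{equation}
Part (b) holds because \(\sqrt{\phi_\lambda}\) and \(\sqrt R=\min_{\lambda'}\sqrt{\phi_{\lambda'}}\) are \(L\)-Lipschitz, and \(R\le\phi_\lambda\).

For (c), write \(z=(1-a)x+ay\) and put \(\varphi=\phi_\lambda-\phi_{\lambda^*(z)}\). Then \(\varphi\le e(\cdot,\lambda)\), with equality at \(z\). Expanding \(\varphi(x)\) and \(\varphi(y)\) at \(z\) by~\eqref{eq:taylor} gives \(\varphi(z)\le(1-a)\varphi(x)+a\varphi(y)+2\psi(\|x-y\|)\), since the linear terms cancel.

For (d), the values of \(R\) cancel in the identity
\[
e(y,\lambda)+e(x,\lambda')-e(x,\lambda)-e(y,\lambda')
=[\phi_\lambda(y)-\phi_\lambda(x)]+[\phi_{\lambda'}(x)-\phi_{\lambda'}(y)].
\]
Apply~\eqref{eq:taylor} to both brackets and use \(e(x,\lambda')\ge0\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
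Write \(r_i=\|d(x_i)\|\). The choice of \(\ell\) gives \(\psi(\ell)=\theta/8\) and \(L\ell\le\delta/5\). We may assume \(r_0>\epsilon\), so \(\delta<B\).\\
\textbf{Step 1 (cost of one step).}
By Lemma~\ref{lem:excess}(b), \(e_i\) is \(4LB\)-Lipschitz, and \(e_i(0)=0\). Bisection maintains an interval with \(e_i<\theta/2\) at its left end and \(e_i>\theta\) at its right end. Such an interval has length greater than \(\theta/(8LB)\). After \(j\) unsuccessful midpoints, we therefore have \(2^j<8LB\ell/\theta\le7B/\delta\). Adding the trial point and the successful midpoint gives the stated number of solves. The last solve is reused at \(x_{i+1}\).\\
\textbf{Step 2 (CA error and descent).}
Let \(x\in[x_i,x_{i+1}]\). Lemma~\ref{lem:excess}(c) gives \(e(x,\lambda_i)\le5\theta/4\). By part (a),
\begin{equation}
\|d(x_i)-d(x)\|\le L\ell+\sqrt{5\theta/4}\le\delta .
\label{eq:ca}
\end{equation}
By~\eqref{eq:proj}, \(\ip{\nabla f_m(x)}{u_i}\le-r_i+L\ell\le-4\epsilon/5\) for every \(m\). Thus all objectives decrease. After any number \(N\ge1\) of completed steps,
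\begin{equation}
\Lambda\coloneqq\sum_{i<N}\ell_i\le\frac{5\Delta_0}{4\epsilon}.
\label{eq:length}
\end{equation}
\textbf{Step 3 (number of steps).}
Put \(\xi_i=\nabla\phi_{\lambda_i}(x_i)\), so that \(\|\xi_i\|\le2Lr_i\). Lemma~\ref{lem:excess}(d), with the optimal weights at \(x_i\) and \(x_{i+1}\), gives
\[
e_i(\ell_i)\le\ell_i\ip{\xi_i-\xi_{i+1}}{u_i}+\frac\theta4 .
\]
In both branches of the algorithm, \(e_i(\ell_i)\ge\frac\theta2(1-\ell_i^2/\ell^2)\). Hence
\begin{equation}
\frac{\theta}{4\ell_i}\le\ip{\xi_i-\xi_{i+1}}{u_i}+\frac{\theta\ell_i}{2\ell^2}.
\label{eq:charge}
\end{equation}
The inner products would telescope on a straight line. The turns are controlled by~\eqref{eq:ca}, since
\[
r_i\|u_i-u_{i-1}\|\le\|d(x_i)-d(x_{i-1})\|+|r_i-r_{i-1}|\le2\delta .
\]
Summation by parts therefore yields
\[
\sum_{i<N}\ip{\xi_i-\xi_{i+1}}{u_i}
=\ip{\xi_0}{u_0}-\ip{\xi_N}{u_{N-1}}+\sum_{i=1}^{N-1}\ip{\xi_i}{u_i-u_{i-1}}
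\le4LB+4L\delta N .
\]
Sum~\eqref{eq:charge} and use \(\sum_{i<N}1/\ell_i\ge N^2/\Lambda\). With \(P=\Lambda/\ell\), we obtain
\[
N^2\le\frac{64L\Lambda}{\delta}\Bigl(N+\frac B\delta\Bigr)+2P^2
\le13PN+\frac{13PB}{\delta}+2P^2 .
\]
Thus \(N\le13P+\sqrt{13PB/\delta}+\sqrt2P\le18P+B/\delta\). Together with~\eqref{eq:length}, this bounds every possible number of completed steps as claimed, so the algorithm terminates. For \(\nu=1\), substitute \(\ell=\delta/\sqrt{32K}\).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
As in the two-point examples of~\cite{svaiter,more}, we use two nearly equal gradients. Fix a compactly supported \(C^\infty\) function \(A\) with \(A(z)=z\) on \([-2,2]\). Put \(s=3\delta\le1/10\) and
\[
f_\pm(u,y)=-A(u)\pm\bigl(sA(y)+G(u)\bigr),
\]
where \(G\) is chosen below and \(h=G'\) satisfies \(|h|\le1/16\) on \([0,1]\). On the triangle \(\mathcal D=\{(u,y):|y|\le u\le1\}\), the convex hull of the gradients is \(\{(-1+\vartheta h(u),\vartheta s):|\vartheta|\le1\}\). Hence
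\[
d(u,y)=\bigl(1-\vartheta^*h(u),\,-\vartheta^*s\bigr),
\]
where \(\vartheta^*\) is the projection of \(h/(h^2+s^2)\) onto \([-1,1]\). Since \(2/(1+4s^2)\ge1\),
\begin{equation}
h(u)=\pm2s^2\quad\Longrightarrow\quad\vartheta^*=\pm1\ \text{ and the second coordinate of \(d\) is }\mp3\delta .
\label{eq:peaks}
\end{equation}

On \(\mathcal D\) we have \(R\ge(15/16)^2>1/4\), so the path must leave \(\mathcal D\). For a step that starts in \(\mathcal D\), the first coordinate of \(v_i\) lies in \([1/2,2]\), and the second has absolute value at most \(4\delta\le1/2\). Thus the path stays in \(\mathcal D\), with \(u\) strictly increasing, until it crosses \(u=1\). Moreover, values of \(d\) differ by at most \(2\delta\) on one segment, and by at most \(4\delta\) on two adjacent segments.\\
\textbf{Case (i).}
Let \(\beta=s^{-2/(1+\nu)}\) and \(G(u)=2s^2\beta^{-1}\sin(\beta u)\). Then \(|G|,|h|\le2s^2\), \(|G''|\le2\), and
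\[
|G''(u)-G''(u')|\le2s^2\beta\min\{2,\beta|u-u'|\}\le4|u-u'|^\nu .
\]
Hence \(B,L,\Gamma,\Delta_0\) are bounded by an absolute constant. At \(u_j=j\pi/\beta\in[0,1]\), we have \(h(u_j)=2s^2(-1)^j\). By~\eqref{eq:peaks}, the directions at consecutive \(u_j\) differ by at least \(6\delta\). The path thus crosses these values on distinct segments, and \(N\ge\beta/\pi\ge\delta^{-2/(1+\nu)}/(9\pi)\).

On \([0,1]\times\{0\}\), the weight moves between the two vertices of the simplex at least \(\lfloor\beta/\pi\rfloor\) times, and \(d\) has variation at least \(2s\lfloor\beta/\pi\rfloor\). This proves the remarks following the theorem.\\
\textbf{Case (ii).}
Let \(G(u)=(A(u)-1/2)^2/16\). All constants are again absolute, and \(h(u)=(u-1/2)/8\) on \([0,1]\). By~\eqref{eq:peaks}, the directions at \(u=1/2\pm16s^2\) differ by at least \(6\delta\). A whole segment must therefore lie between these two values of \(u\). The common step size then satisfies \(\alpha/2\le32s^2\). Each step that starts in \(\mathcal D\) advances \(u\) by at most \(2\alpha\le128s^2\), so \(N\ge\delta^{-2}/1152\).
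\end{proof}

\subsection{Proof of Theorem~\ref{thm:stoch}}
\begin{proof}
Below, \(C\) denotes an absolute constant that may change between lines. Let \(\tau=k\alpha\), \(\eta=\sigma\sqrt{M/b}\), and \(\varepsilon_t=\cn{Q_t-\nabla F(x_t)}\). Then \(\varepsilon_t\le2B\) and \(\E\varepsilon_t\le\eta\). Put \(y_i=x_{ik}\), \(\lambda_i=\lambda^*_{Q_{ik}}\) for \(i<N\), and \(\lambda_N=\lambda^*(y_N)\). For \(i<N\), define
\[
v_i=-\nabla F(y_i)\lambda_i,\qquad
o_i=e(y_i,\lambda_i),\qquad
s_i=e(y_{i+1},\lambda_i),\qquad
n_i=\alpha\sum_{j=0}^{k-1}\varepsilon_{ik+j},
\]
and set \(o_N=e(y_N,\lambda_N)=0\). Thus \(o_i\) and \(s_i\) are the excess of the weight at the beginning and at the end of its block.

For every \(\lambda\in\Delta^M\), we have \(\bigl|\|Q_{ik}\lambda\|^2-\phi_\lambda(y_i)\bigr|\le2B\varepsilon_{ik}\). Hence \(o_i\le4B\varepsilon_{ik}\). Since \(\|v_i\|^2=R(y_i)+o_i\) and \(\sqrt K\tau\le1/2\), the quantity
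\begin{equation}
\kappa_i\coloneqq K\tau^2\|v_i\|^2+\sqrt KBn_i+o_i
\qquad\text{satisfies}\qquad
\E\kappa_i\le K\tau^2\,\E R(y_i)+6B\eta .
\label{eq:kappa}
\end{equation}
The following estimates hold for every realization.\\
\textbf{Step 1 (deviation from a straight line).}
Let \(\zeta_i=\max_{0\le j\le k}\|x_{ik+j}-y_i-j\alpha v_i\|\) and \(D_i=\tau\|v_i\|+\zeta_i\). The iterates of block \(i\), including \(y_{i+1}\), are within \(D_i\) of \(y_i\). Thus \(\|d_t-v_i\|\le LD_i+\varepsilon_t\) for \(ik\le t<(i+1)k\), and \(\zeta_i\le L\tau D_i+n_i\). Using \(L\tau\le1/2\), we obtain
\[
\zeta_i\le2L\tau^2\|v_i\|+2n_i,\qquad D_i\le2\tau\|v_i\|+2n_i .
\]
Also \(\sqrt Kn_i\le2B\sqrt K\tau\le B\). Consequently, for all \(i,j<N\),
\begin{equation}
KD_i^2\le8\kappa_i,\qquad
L\|v_j\|\zeta_i\le2\kappa_i+\kappa_j,\qquad
L\tau\|v_i\|\le\sqrt{\kappa_i}.
\label{eq:small}
\end{equation}
\textbf{Step 2 (ends of blocks).}
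Put \(w_i=y_{i+1}-y_i\) and \(\xi_i=\nabla\phi_{\lambda_i}(y_i)\). Lemma~\ref{lem:excess}(d) gives
\[
s_i\le o_i+o_{i+1}+\ip{\xi_i-\xi_{i+1}}{w_i}+2KD_i^2 .
\]
Sum by parts, bounding the boundary terms with \(\|\xi_i\|\le2LB\) and \(\|w_i\|\le B\tau\):
\begin{equation}
\sum_{i<N}s_i\le C\sum_{i<N}\kappa_i+4LB^2\tau+\sum_{i=1}^{N-1}2L\|v_i\|\,\|w_i-w_{i-1}\| .
\label{eq:sums}
\end{equation}
We have \(\|w_i-w_{i-1}\|\le\tau\|v_i-v_{i-1}\|+\zeta_i+\zeta_{i-1}\). Comparing both \(v_i\) and \(v_{i-1}\) with \(d(y_i)\) through Lemma~\ref{lem:excess}(a) gives
\[
\|v_i-v_{i-1}\|\le\sqrt{o_i}+\sqrt{s_{i-1}}+LD_{i-1}.
\]
By~\eqref{eq:small} and Young's inequality,
\[
2L\|v_i\|\,\|w_i-w_{i-1}\|
\le2\sqrt{\kappa_i}\bigl(\sqrt{o_i}+\sqrt{s_{i-1}}+LD_{i-1}\bigr)+2L\|v_i\|(\zeta_i+\zeta_{i-1})
\le\tfrac12s_{i-1}+C(\kappa_i+\kappa_{i-1}).
\]
Absorbing the terms \(s_{i-1}/2\) into the left-hand side of~\eqref{eq:sums} yields
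\begin{equation}
\sum_{i<N}s_i\le C\sum_{i<N}\kappa_i+8LB^2\tau .
\label{eq:stale}
\end{equation}
\textbf{Step 3 (interiors of blocks).}
Let \(t=ik+j\) with \(0\le j<k\), and let \(z=y_i+(j/k)w_i\). Then \(\|x_t-z\|\le2\zeta_i\), and both points are within \(D_i\) of \(y_i\). Lemma~\ref{lem:excess}(b), (c) and~\eqref{eq:small} give
\[
e(x_t,\lambda_i)\le o_i+s_i+2KD_i^2+8L\zeta_i\bigl(\|v_i\|+LD_i\bigr)\le s_i+C\kappa_i .
\]
By Lemma~\ref{lem:excess}(a),
\[
\|d_t-d(x_t)\|^2\le2e(x_t,\lambda_i)+2\varepsilon_t^2\le2s_i+C\kappa_i+4B\varepsilon_t .
\]
Average over \(t\), apply~\eqref{eq:stale}, and take expectations using~\eqref{eq:kappa}. Since \(\tau/N=\tau^2/(\alpha T)\), this proves the theorem.
\end{proof}

\end{document}
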